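# Uniform Ergodicity Forces a Trace-Class Power for Log-Concave Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform ergodicity is known not to imply the trace-class property, or even compactness, of a Markov operator. It is shown here that every uniformly ergodic, systematic scan Gibbs sampler with a log-concave target has a compact operator with a trace-class power. For a log-concave data augmentation chain on $\mathbb R^p$ that satisfies Doeblin's condition in $m$ steps, the $l$th powers of the eigenvalues are summable for all $l>2mp$, whatever the dimension of the latent variable. If the joint density is bounded away from zero on its support, the threshold improves to $m(p-1)$, and this value is sharp. Consequently, the power sum method of Qin, Hobert and Khare (2019) for bounding the spectral gap extends to all of these data augmentation chains. It is also shown that a uniformly ergodic Pólya-Gamma Gibbs sampler is trace-class under every positive prior density.

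## 1 Introduction

Let $f(x,w)$ be a probability density function (pdf) on $\mathbb R^p\times\mathbb R^q$ with marginals $f_X$ and $f_W$. The data augmentation (DA) algorithm explores $f_X$ by means of the Markov chain $\Gamma=\{X_j\}_{j\ge0}$, which evolves as follows.

> **Algorithm 1.** Iteration $j$ of the DA algorithm.
> 1. Draw $W_j\sim f(\cdot\mid X_{j-1})$.
> 2. Draw $X_j\sim f(\cdot\mid W_j)$.

The transition density is $k(x,x')=\int f(x'\mid w)f(w\mid x)\,dw$. We write $K$ both for the transition kernel and for the positive, self-adjoint operator that it defines on $L^2(f_X)$. For real $l\ge1$, put
$$s_l=\operatorname{tr}K^l\in[1,\infty].$$
Thus $K$ is *trace-class* when $s_1<\infty$. If any $s_l$ is finite, then $K$ is compact and $s_l=\sum_i\lambda_i^l$, where $1=\lambda_0\ge\lambda_1\ge\cdots$ are the eigenvalues.

The chain is *uniformly ergodic* if and only if there are an integer $m\ge1$, an $\varepsilon>0$ and a probability measure $\nu$ such that
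$$K^m(x,\cdot)\ge\varepsilon\,\nu(\cdot)\quad\text{for every state }x \tag{1}$$
(Meyn and Tweedie, 2009, Theorem 16.0.2). We call (1) Doeblin's condition in $m$ steps.

Davis and Hobert (2021) proved that the Pólya-Gamma (PG) Gibbs sampler with a normal prior is trace-class. That chain was already known to be uniformly ergodic (Choi and Hobert, 2013), so they compared the two properties, and found that neither implies the other. Their uniformly ergodic counterexample is a Metropolis chain, whose rejections rule out compactness. Gibbs samplers never reject. Moreover, the method that Davis and Hobert use to bound the spectral gap needs only one finite power sum, which need not be $s_1$. We therefore ask: *for Gibbs samplers with well-behaved targets, which power sums does Doeblin's condition force to be finite?*

Our main result is that, if $f$ is log-concave, then (1) makes $s_l$ finite for every $l>2mp$. No smoothness, strong convexity or tail condition is needed. For densities that are also bounded away from zero on their support, we find the exact threshold, which is $m(p-1)$. Hence the number of steps in a minorization condition, which is normally used only to bound $\lambda_1$, governs the decay of the entire spectrum.

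Earlier work on the operator-theoretic consequences of Doeblin's condition goes back to Yosida and Kakutani (1941), who obtained quasi-compactness. That conclusion leaves room for non-zero essential spectrum. Trace-class results for DA chains have typically been proven one model at a time, by bounding $\int k(x,x)\,dx$; see the review of Roy, Khare and Hobert (2024) and, more recently, Awadelkarim et al. (2026) and Hamura (2026). This route is closed here, since that integral can be infinite. Roberts and Rosenthal (1998) established uniform ergodicity of Gibbs samplers for uniform distributions on smooth bounded regions. Diaconis, Lebeau and Michel (2012) characterized the polytopes on which a Gibbs/Metropolis chain has a spectral gap. Brown and Khare (2026) strengthened uniform ergodicity to convergence in weighted norms under a uniform drift condition. We know of no earlier general result that derives eigenvalue decay from uniform ergodicity.

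Section 2 states the main results, and Section 3 applies them to the approximation of the spectral gap. Section 4 works through a four-dimensional example. Samplers with more than two blocks, and the PG sampler, are treated in Section 5. The proofs are in the Appendix.

## 2 Theoretical Properties of Log-Concave DA Chains

When $f$ is log-concave, we use the version of it for which $D=\{f>0\}$ is open. The projections of $D$ onto $\mathbb R^p$ and $\mathbb R^q$ are denoted by $\mathsf X$ and $\mathsf W$, and $\mathsf X$ is the state space of $\Gamma$. We say that $f$ is *bounded below* if $\inf_Df>0$. Examples are uniform densities and normal densities truncated to bounded convex sets.

**Proposition 1.** *Suppose that $f$ is log-concave and that (1) holds.*

*(a) The operator $K$ is compact, and $s_l<\infty$ for every $l>2mp$.*

*(b) If $f$ is also bounded below, then $s_l<\infty$ for every $l\ge1$ such that $l>m(p-1)$.*

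The proof is in Appendix A. Since $i\lambda_i^l\le s_l$, it follows that $\lambda_i=O(i^{-1/l})$ for these values of $l$. The latent dimension $q$, which in applications is often the sample size, plays no part in either threshold. The next result, proven in Appendix B, shows that the threshold in (b) cannot be lowered.

**Proposition 2.** *For every $p\ge2$ and $m\ge1$, there is a bounded, open, convex set $D\subset\mathbb R^p\times\mathbb R^{p+1}$ such that the DA chain for the uniform density on $D$ satisfies (1), and $s_l=\infty$ whenever $1\le l<m(p-1)$.*

Thus, for $p\ge2$, the order $mp$ in part (a) is also optimal. We have not determined the best constant in (a), nor settled the endpoint $l=m(p-1)$ in (b) beyond the case treated in Section 4.

Some assumption on the shape of $f$ is needed. Let $I_j=(2^{-j},2^{1-j}]$, and on the unit square take
$$f(x,w)=\tfrac12+\tfrac12\sum_{j\ge1}2^j\,1_{I_j}(x)1_{I_j}(w).$$
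Then (1) holds with $m=1$, but every mean zero function that is constant on each $I_j$ is an eigenfunction with eigenvalue $1/4$. So $K$ is not compact.

The converse of Proposition 1 is false, as a correlated bivariate normal density shows. It does hold on polytopes, and so covers normal posteriors restricted to a bounded region by finitely many linear inequalities. The proof is in Appendix C.

**Proposition 3.** *Suppose that $f$ is log-concave and bounded below, and that $D$ is the interior of a polytope. The following are equivalent: (i) $\Gamma$ is uniformly ergodic; (ii) $s_l<\infty$ for some $l$; (iii) $K$ is compact.*

## 3 Approximating $\lambda_1$ Without the Trace-class Property

Define $Q:L^2(f_W)\to L^2(f_X)$ by $Q\psi(x)=\int\psi(w)f(w\mid x)\,dw$, so that $K=QQ^*$ (Buja, 1990). For an integer $l$, the number $s_l$ is the squared Hilbert–Schmidt norm of the product $QQ^*Q\cdots$ of $l$ factors. Tonelli's theorem then gives $s_l=\int k^{(l)}(x,x)\,dx$, whether or not this is finite, where $k^{(l)}$ is the $l$-step transition density.

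Let $\varphi$ be a positive pdf on $\mathsf X$. Draw $X_0\sim\varphi$, and run Algorithm 1 until $W_l$ is produced. The estimator $\hat s_l$ of Qin, Hobert and Khare (2019) averages independent copies of
$$f(X_0\mid W_l)/\varphi(X_0), \tag{2}$$
whose mean is $\int k^{(l)}(x,x)\,dx$. Those authors assume that $s_1<\infty$.

Proposition 1 allows this assumption to be dropped for uniformly ergodic, log-concave DA chains. For $l>2mp$, the estimator $\hat s_l$ is unbiased and strongly consistent. The upper bounds $u_l=(s_l-1)^{1/l}$ are finite, and they decrease to $\lambda_1$ because they are the $\ell^l$ norms of $(\lambda_1,\lambda_2,\dots)$. Confidence intervals require a finite variance, which the following result supplies. It is proven in Appendix D.

**Proposition 4.** *Suppose that $f$ is log-concave and bounded below, and that $\Gamma$ is uniformly ergodic. There is a $c<\infty$ such that, for all large $l$,*
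$$K^l(x,A)\le c\int_Af_X\quad\text{for all }x\text{ and }A.$$
*If $\varphi$ is uniform on $\mathsf X$, then (2) has finite variance for all large $l$.*

## 4 An Example: A Polytope in Four Dimensions

Take $p=q=2$, and let $f$ be uniform on
$$D=\{(x,w):\ x_1,w_1\in(0,1),\ \ |x_1-w_1|<x_2<w_2<3\}.$$
Given $x$, the coordinate $w_2$ is uniform on $(x_2,3)$, so it exceeds 2 with probability at least $1/3$. When it does, the next state is uniform on a set of area at most 3 that contains $(0,1)\times(1,2)$. Hence (1) holds with $m=1$ and $\varepsilon=1/9$, and Proposition 1(b) gives $s_l<\infty$ for every $l>1$.

On the other hand, the section of $D$ at $w$ has area at most $w_2^2$. Therefore
$$k(x,x)\ge\frac13\int_{x_2}^3\frac{dw_2}{w_2^2}=\frac1{3x_2}-\frac19,$$
which is not integrable. So this chain is not trace-class, and yet all of the bounds $u_2,u_3,\dots$ can be estimated consistently. By Proposition 1(b), no example of this kind exists with $p=1$.

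## 5 Other Gibbs Samplers

Neither reversibility nor the two-block structure is essential. Split the coordinates of $\mathbb R^n$ into $b$ blocks, and let $f$ be a pdf on $\mathbb R^n$. Let $P_i$ be the operator on $L^2(f)$ that redraws block $i$ from its full conditional. The systematic scan Gibbs sampler has operator $P=P_1\cdots P_b$. The following is proven in Appendix E.

**Proposition 5.** *If $f$ is log-concave and the systematic scan Gibbs sampler is uniformly ergodic, then the $j$th singular value of $P$ is $O(j^{-\gamma})$ for some $\gamma>0$. In particular, $P$ is compact and $P^l$ is trace-class for all large $l$.*

We now return to the sampler that prompted our question. Consider logistic regression with responses $y_1,\dots,y_n\in\{0,1\}$ and non-zero covariate vectors $a_1,\dots,a_n\in\mathbb R^p$. Let $\pi_0$ be a strictly positive, possibly improper, prior density for which the posterior is proper. Define
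$$\mu(d\beta)=\exp\Big\{\sum_i\big(y_i-\tfrac12\big)a_i^T\beta\Big\}\,\pi_0(\beta)\,d\beta .$$
The posterior is proportional to $\mu(d\beta)/\prod_i\cosh(a_i^T\beta/2)$. The PG Gibbs sampler of Polson, Scott and Windle (2013) is the DA chain for the joint distribution proportional to
$$\mu(d\beta)\prod_i e^{-w_i(a_i^T\beta)^2/2}g(w_i)\,dw_i,$$
where $g$ is the $\mathrm{PG}(1,0)$ density. This distribution need not be log-concave. Nevertheless, a separate argument, given in Appendix F, yields the implication with $l=1$.

**Proposition 6.** *The PG Gibbs sampler is uniformly ergodic if and only if $\mu(\mathbb R^p)<\infty$, and in that case it is trace-class.*

A normal prior makes $\mu$ finite, which recovers the theorems of Choi and Hobert (2013) and Davis and Hobert (2021). A flat prior makes $\mu$ infinite, so the trace-class chains of Choi and Román (2017) are not uniformly ergodic.

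# Appendix

Throughout, $c$ is a positive, finite constant that may change from line to line, and $|A|$ is the volume of a set $A$.

## A Proof of Proposition 1

We begin with three standard consequences of convexity; compare Lovász and Vempala (2007).

**Lemma 7.** *Let $\alpha\in(0,1)$.*

*(a) Let $Z$ be uniform on a bounded, open, convex set $C\subset\mathbb R^n$, and let $h>0$ be concave on $C$ with supremum $h^*$. Then $\Pr(h(Z)\le\eta h^*)\le n\eta$ for all $\eta>0$, and $E[(h^*/h(Z))^\alpha]\le n/(1-\alpha)$.*

*(b) Let $Z$ have a density proportional to $e^{-V}$ on $\mathbb R^n$, with $V$ convex. Let $\mathcal E$ be an independent standard exponential variable, and put $\Delta=V(Z)+\mathcal E-\inf V$. Then $Ee^{\Delta/2}\le2^{n+1}$ and $E\Delta^{-\alpha}\le E\mathcal E^{-\alpha}<\infty$.*

*(c) If $h>0$ is concave on $(v,\infty)$, then $h(t)$ is non-decreasing and $h(t)/(t-v)$ is non-increasing.*

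*Proof.* (a) For $z\in C$ and $\eta<1$, we have $h>\eta h(z)$ on $\eta z+(1-\eta)C$. This set has probability $(1-\eta)^n\ge1-n\eta$. Let $h(z)\uparrow h^*$ to get the tail bound, and integrate it to get the moment bound.

(b) Assume that $\inf V=0$. We have $V(z)/2\ge V((z+z_0)/2)-V(z_0)/2$. Integrating, and letting $V(z_0)\downarrow0$, gives $\int e^{-V/2}\le2^n\int e^{-V}$. It remains to note that $Ee^{\mathcal E/2}=2$ and $\Delta\ge\mathcal E$.

Part (c) is immediate from concavity and positivity. ∎

The idea of the proof is as follows. The largest value of a concave function that the chain can reach in one step is again a concave function of the current state. Doeblin's condition forces suitable concave functions to grow greatly in $m$ steps, and hence substantially in one. By Lemma 7(a), the chain is unlikely to miss such growth, so it is unlikely to stay where it is.

**Notation.** Rescaling $f$ does not change $k$, so write $f=e^{-V}$ with $V\ge0$ convex. Since $f$ is integrable, $|x|+|w|\le c(1+V(x,w))$. Let $v(x)=\inf_wV(x,w)$, which is convex. As in slice sampling, introduce a level $t$ and the bounded, open, convex sections
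$$\mathsf X_t(w)=\{x:V(x,w)<t\},\qquad \mathsf W_t(x)=\{w:V(x,w)<t\}.$$
For a positive concave function $h$ on $\{(x,t):v(x)<t\}$, define
$$Th(w,t)=\sup_{x\in\mathsf X_t(w)}h(x,t),\qquad T^2h(x,t)=\sup_{w\in\mathsf W_t(x)}Th(w,t).$$
These are partial suprema of concave functions over the convex set $\{(x,w,t):V(x,w)<t\}$. They are therefore concave, and they are finite because the level sets of $V$ are bounded.

We apply $T$ to two positive concave functions, which we call the *seeds*. One is $t-v(x)$, and the other is
$$r(x,t)=\sup\{r:\ \text{the ball }B(x,r)\text{ lies in }\mathsf X_t(w)\text{ for some }w\}.$$
The latter is concave because a convex combination of balls is a ball. Let $\mathcal H$ consist of the functions $T^{2j}h$, where $h$ is a seed and $0\le j<m$. Finally, put
$$\delta(x)=r(x,v(x)+1),\qquad J(x)=\max\Big\{v(x)+1,\frac1{\delta(x)}\Big\},\qquad R=\max_{h\in\mathcal H}\frac{T^2h}{h}.$$
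Fix $\alpha\in(0,1)$, and let $\theta=\alpha/m$.

**Step 1: Doeblin's condition forces growth.** We claim that, with $\Delta=t-v(x)>0$,
$$R(x,t)^m\ge c\,J(x)\min\{\Delta,1/\Delta\}. \tag{3}$$
Choose a compact $F\subset\mathsf X$ with $\nu(F)>1/2$, and run $m$ iterations from $x$. By Lemma 7(b), there is a constant $a$, not depending on $x$, with the following property. With probability at least $1-\varepsilon/2$, each of the $2m$ draws gives a value of $V$ within $a$ of its infimum over the variable being drawn. On this event, $V\le v(x)+2ma$ along the whole path. By (1), the event intersects $\{X_m\in F\}$.

Put $a'=2ma+1+\max_Fv$ and $t^*=v(x)+a'$. The path just found shows that
$$T^{2m}h(x,t^*)\ge\min_{x'\in F}h(x',t^*).$$
For the seed $t-v$, the right side is at least $v(x)+1$. For the seed $r$, it is at least $\min_{x'\in F}r(x',1+\max_Fv)>0$. So, for one of the two seeds,
$$T^{2m}h(x,t^*)\ge c\,J(x)\,h(x,v(x)+1).$$
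By Lemma 7(c),
$$T^{2m}h(x,t)\ge T^{2m}h(x,t^*)\min\{1,\Delta/a'\},\qquad h(x,t)\le h(x,v(x)+1)\max\{1,\Delta\}.$$
The ratio $T^{2m}h/h$ is a product of $m$ factors, each at most $R$, and (3) follows.

**Step 2: an operator norm bound.** We use a form of the Schur test. Let $(X,W)$ have density proportional to $f$, and put $S=V(X,W)+\mathcal E$. Given $(W,S)$, the variable $X$ is uniform on $\mathsf X_S(W)$. Given $(X,S)$, the variable $W$ is uniform on $\mathsf W_S(X)$. For $h\in\mathcal H$, let
$$A_h=\frac{Th(W,S)}{h(X,S)},\qquad B_h=\frac{T^2h(X,S)}{Th(W,S)}.$$
Lemma 7(a) gives $E[A_h^\alpha\mid W,S]\le c$ and $E[B_h^\alpha\mid X,S]\le c$. Let $M$ be the larger of $S-v(X)$ and its reciprocal. Lemma 7(b) gives $E[M^\theta\mid X]\le c$. By (3),
$$J(X)^{\theta/2}\le cM^{\theta/2}\sum_{h\in\mathcal H}(A_hB_h)^{\alpha/2}.$$
Hence, for $\phi\in L^2(f_X)$ and $\psi\in L^2(f_W)$, the Cauchy–Schwarz inequality yields
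$$E\big|J(X)^{\theta/2}\phi(X)\psi(W)\big|\le c\sum_{h\in\mathcal H}\Big(E\big[|\phi(X)|^2M^\theta B_h^\alpha\big]\,E\big[|\psi(W)|^2A_h^\alpha\big]\Big)^{1/2}\le c\|\phi\|\|\psi\|.$$
It follows that, for every Borel set $A\subset\mathsf X$,
$$\|1_AQ\|^2\le c\,\big(\inf_AJ\big)^{-\theta}. \tag{4}$$

**Step 3: a local trace bound.** Fix $x_0\in\mathsf X$, and let $A=B(x_0,\delta(x_0)/4)$. We show that
$$\int_Ak(x,x)\,dx\le c\,J(x_0)^{-\theta}, \tag{5}$$
with $c$ independent of $x_0$.

Put $t_0=v(x_0)+1$, and choose $w_0$ with $B(x_0,3\delta(x_0)/4)\subset\mathsf X_{t_0}(w_0)$. For $t\ge t_0$, let $\Delta=t-v(x_0)$ and $U_t=\bigcup_{x\in A}\mathsf W_t(x)$. The set $U_t$ is bounded, open and convex. If $x,x'\in A$, then $V(2x'-x,w_0)<t_0$. By convexity, $w\in\mathsf W_t(x)$ therefore implies $(w+w_0)/2\in\mathsf W_t(x')$. Thus $|U_t|\le2^q|\mathsf W_t(x')|$ for every $x'\in A$.

Write $\omega=|\mathsf W_{t_0}(x_0)|$. By the Brunn–Minkowski inequality, $|\mathsf W_t(x_0)|^{1/q}$ is concave in $t$, so Lemma 7(c) gives $|\mathsf W_t(x_0)|\le\Delta^q\omega$. Also, $f_X(x')\ge e^{-t_0}|\mathsf W_{t_0}(x')|$. We conclude that
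$$|U_t|\le2^q\Delta^q\omega,\qquad f_X\ge2^{-q}e^{-t_0}\omega\ \text{ on }A. \tag{6}$$
For $x\in A$, convexity gives $v(x)\ge2v(x_0)-v(2x_0-x)\ge t_0-2$. Hence
$$f(x,w)^2\le2e^4\int_{t_0}^\infty e^{-2t}\,1\{V(x,w)<t\}\,dt.$$
Now $k(x,x)=\int f(x,w)^2/\{f_X(x)f_W(w)\}\,dw$, and $f_W(w)\ge e^{-t}|\mathsf X_t(w)|$ for every $t$. Therefore
$$\int_Ak(x,x)\,dx\le\frac c\omega\int_{t_0}^\infty e^{t_0-t}\int_{U_t}\frac{|A\cap\mathsf X_t(w)|}{|\mathsf X_t(w)|}\,dw\,dt. \tag{7}$$

Fix $t$, and let $h\in\mathcal H$ attain the maximum in $R(x_0,t)$. Since $A$ is symmetric about $x_0$ and $h$ is positive and concave, $h(\cdot,t)\le2h(x_0,t)$ on $A$. By Lemma 7(a), the fraction in (7) is at most
$$\min\Big\{1,\frac{2p\,h(x_0,t)}{Th(w,t)}\Big\}\le\Big(\frac{2p\,h(x_0,t)}{Th(w,t)}\Big)^\alpha .$$
The supremum of $Th(\cdot,t)$ over $U_t$ is at least $T^2h(x_0,t)$. A second use of Lemma 7(a) therefore bounds the inner integral in (7) by $c|U_t|R(x_0,t)^{-\alpha}$. By (3) and (6), this is at most $c\,\omega\Delta^{q+1}J(x_0)^{-\theta}$. Integrating over $t$ proves (5).

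**Step 4: summation.** The sets $A_j=\{2^j\le J<2^{j+1}\}$, $j\ge0$, partition $\mathsf X$. Choose a maximal $2^{-j-3}$-separated subset of $A_j$, and let $N_j$ be its size. Since $\delta>2^{-j-1}$ on $A_j$, the balls of Step 3 around these points cover $A_j$. With $Q_j=1_{A_j}Q$, the bounds (4) and (5) give
$$\|Q_j\|^2\le c2^{-j\theta},\qquad\|Q_j\|_{\rm HS}^2=\int_{A_j}k(x,x)\,dx\le cN_j2^{-j\theta}.$$
The Schatten norm of order $2l$ thus satisfies
$$\|Q_j\|_{2l}^{2l}\le\|Q_j\|^{2l-2}\|Q_j\|^2_{\rm HS}\le cN_j2^{-j\theta l}.$$
Suppose that $N_j\le c2^{j\kappa}$ and $l>m\kappa$. Taking $\alpha$ close enough to 1 makes $\theta l>\kappa$, and then
$$s_l^{1/(2l)}=\|Q\|_{2l}\le\sum_j\|Q_j\|_{2l}<\infty.$$
On $A_j$ we have $|x|\le c(1+v(x))\le c2^j$. So we may take $\kappa=2p$, which proves (a).

Now let $f$ be bounded below, so that $D$ is bounded and $V$ is bounded on $D$. Let $d(x)$ be the distance from $x$ to $\partial\mathsf X$. For every positive concave $h$ on $\mathsf X$, there is a $c>0$ such that
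$$h\ge c\,d. \tag{8}$$
Indeed, fix $x_1\in\mathsf X$. Concavity along the ray from $x_1$ through $x$ gives $h(x)\ge h(x_1)d(x)/\operatorname{diam}\mathsf X$.

Applying (8) to $r(\cdot,1+\sup_DV)$ and using Lemma 7(c), we get $\delta\ge cd$. Since $v$ is bounded, $A_j\subset\{d\le c2^{-j}\}$ for large $j$. The $\eta$-neighborhood of the boundary of a bounded convex set has volume $O(\eta)$. Hence we may take $\kappa=p-1$, which proves (b). ∎

## B Proof of Proposition 2

**The construction.** Let $\mathsf X$ be the open unit ball of $\mathbb R^p$, so that $d(x)=1-|x|$. Choose closed spherical caps $\Xi_1,\Xi_2,\dots$ of positive area on its boundary, with pairwise disjoint open neighborhoods. There are constants $c_j\in(0,1)$ such that, for every $r\in(0,1)$, the cap $\Xi_j$ contains at least $c_jr^{1-p}$ points that are $4r$-separated.

For numbers $L_j\ge\max\{2^{m+3},j,c_j^{-j}\}$, define the concave functions
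$$\rho_j(x)=8^mL_j^{1-m}+L_j\min_{\xi\in\Xi_j}(1-x^T\xi),\qquad\rho=\min\big\{4,\inf_j\rho_j\big\}.$$
Note that $\rho_j\ge L_jd\ge16d$. Because $|x-\xi|^2\le2(1-x^T\xi)$, we can take the $L_j$ so large that the sets $\{\rho_j<2^{m+1}\}$ are pairwise disjoint. The latent variable is $w=(u,z)\in\mathbb R^p\times\mathbb R$, and
$$D=\{(x,u,z):\ x,u\in\mathsf X,\ \ |x-u|<4d(x),\ \ |x-u|<z<\rho(x)\}.$$
This set is bounded, open and convex, and it projects onto $\mathsf X$.

**Doeblin's condition.** Given $x$ and $u$, the variable $z$ is uniform on $(|x-u|,\rho(x))$. So $z>\rho(x)/2$ with probability at least $1/2$. Let $\nu$ be uniform on $B(0,1/2)$, where $\rho=4$.

Suppose first that $\rho(x)=4$. If $z>2$, then the section of $D$ at $(u,z)$ contains $B(0,1/2)$. Hence
$$K(x,\cdot)\ge2^{-p-1}\nu(\cdot)\quad\text{whenever }\rho(x)=4. \tag{9}$$

Suppose next that $\rho(x)<4$ and $z>\rho(x)/2$, and put $x^*=(1-\rho(x)/4)x$. This point lies in the section at $(u,z)$, for three reasons:

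- Since $d(x^*)=d(x)+|x^*-x|$, we have $|x^*-u|<4d(x^*)$.
- We have $|x^*-u|<\rho(x)/4+4d(x)\le\rho(x)/2<z$.
- Since $\rho$ is concave and is maximal at 0, we have $\rho(x^*)\ge\rho(x)>z$.

With probability $2^{-p}$, the next state $x'$ falls in the copy of the section shrunk by one half towards $x^*$. In that case, $\rho_j(x')\ge\rho_j(x^*)/2$ for all $j$. Using concavity and $\rho_j(0)\ge L_j$, we see that, with probability at least $2^{-p-1}$,
$$\rho_j(x')\ge\tfrac12\min\{\rho_j(x),L_j\}\quad\text{and}\quad\rho_j(x')\ge\tfrac18L_j\,\rho(x)\qquad\text{for all }j. \tag{10}$$

Given $X_0$, choose $j_0$ such that $\rho_j(X_0)\ge2^{m+1}$ for all $j\ne j_0$. Suppose that (10) holds at every step until $\{\rho=4\}$ is entered. For $i\le m-1$, up to and including the entrance time, the first inequality in (10) keeps $\rho_j(X_i)\ge4$ for all $j\neq j_0$. So $\rho(X_i)=\min\{4,\rho_{j_0}(X_i)\}$, and the second inequality gives
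$$\rho_{j_0}(X_i)\ge(L_{j_0}/8)^i\,8^mL_{j_0}^{1-m}.$$
The right side equals 8 when $i=m-1$, so $\{\rho=4\}$ is entered by time $m-1$. Applying (9) to the remaining steps yields (1) with $\varepsilon=2^{-(p+1)m}$.

**The power sums.** Fix $j$, and let $r=L_j^{-m}$. For $\xi\in\Xi_j$, put $A=B((1-2r)\xi,r)$ and $A'=A\times(2r,3r)$. On $A$ we have
$$r<d<3r,\qquad 3r\le\rho\le(8^m+3)L_jr.$$
It follows that $A\times A'\subset D$. The section of $D$ at $x\in A$ has volume at most $cL_jr^{p+1}$, and the section at $(u,z)\in A'$ lies in $B(u,3r)$. Hence $K(x,A)\ge c/L_j$ for $x\in A$, where $c$ depends only on $p$ and $m$.

Let $\phi_A$ be the indicator of $A$, normalized in $L^2(f_X)$. Jensen's inequality, applied to the spectral measure of $\phi_A$, gives
$$\langle K^l\phi_A,\phi_A\rangle\ge\langle K\phi_A,\phi_A\rangle^l\ge(c/L_j)^l.$$
There are at least $c_jr^{1-p}$ disjoint balls $A$ of this form, and their functions $\phi_A$ are orthonormal. Since $c_j\ge L_j^{-1/j}$, we obtain
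$$s_l\ge c^l\,L_j^{m(p-1)-l-1/j}.$$
If $l<m(p-1)$, the right side diverges as $j\to\infty$. ∎

## C Proof of Proposition 3

In this appendix and the next, we fix a level $t>\sup_DV$ and drop it from the notation. Thus $T$ takes suprema over entire sections of $D$. Each conditional density is within a constant factor of the uniform density on its section.

Proposition 1 shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii), and let $h_j=T^{2j}d$. Each $h_j$ is the value of a linear program, so it extends to a continuous, concave, piecewise affine function on $\overline{\mathsf X}$. Being concave and non-negative, it vanishes on a union of faces. These zero sets decrease with $j$, so for some $j$ the functions $h_j$ and $h_{j+1}$ have the same zeros. Comparing them at the vertices of a common triangulation gives $h_{j+1}\le Ch_j$ for some $C>1$.

Suppose that $h_j$ has a zero. Like Diaconis, Lebeau and Michel (2012), we use test functions concentrated near the boundary. Let $A_\eta=\{h_j<\eta\}$ and $\pi_\eta=\int_{A_\eta}f_X$. Then $\pi_\eta\to0$ as $\eta\to0$. For small $\eta$, the set $A_\eta$ contains a ball of radius $c\eta$ on which $d\ge c\eta$. The Brunn–Minkowski inequality and (8) give $f_X\ge cd^q$, so $\pi_\eta\ge c\eta^{p+q}$. Consequently, $\pi_{C\eta}\le2C^{p+q}\pi_\eta$ along some sequence $\eta\to0$.

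From $A_\eta$, the chain moves into $A_{C\eta}$ with probability one, so $\|K1_{A_{C\eta}}\|^2\ge\pi_\eta$. Along our sequence, the normalized indicators of $A_{C\eta}$ tend weakly to zero, while their images under $K$ stay bounded away from zero in norm. This contradicts (iii).

Hence $\inf h_j>0$. By the proof of Lemma 7(a), each draw attains at least half of the supremum of a given positive concave function with probability at least $c$. So, from every starting point, $X_j$ lies in the compact convex set $F=\{d\ge4^{-j}\inf h_j\}$ with probability at least $c$.

Since $D$ is open and $f$ is bounded below, $k(x,x')\ge c$ whenever $x$ is in a fixed compact subset of $\mathsf X$ and $|x-x'|<c$. Chaining such moves along segments gives an $N$ and a probability measure $\nu$ with $K^N(x,\cdot)\ge c\nu$ for all $x\in F$. Thus (1) holds with $m=j+N$. ∎

## D Proof of Proposition 4

By (1), a fixed compact subset of $\mathsf X$ can be reached from every state in $m$ steps, so $\inf T^{2m}d>0$. Applying Lemma 7(a) to each of the $2m$ draws gives
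$$E\big[d(X_m)^{-1/2}\mid X_0=x\big]\le c\,\big(T^{2m}d(x)\big)^{-1/2}\le c. \tag{11}$$
Let $H(w)$ be the $p$th root of the volume of the section at $w$. It is concave, $f_W\ge cH^p$, and by (8) its supremum over the section at $x$ is at least $cd(x)$. As above, $f_X\ge cd^q$.

Put $\psi_x(w)=f(w\mid x)/f_W(w)$ and $\eta=1/(2p+2q)$. Since $f$ is bounded, Lemma 7(a) yields
$$\int\psi_x^{1+\eta}f_W\le c\,d(x)^{-q\eta}\int H(w)^{-p\eta}f(w\mid x)\,dw\le c\,d(x)^{-1/2}.$$
Now $k(x,\cdot)/f_X=Q\psi_x$. Jensen's inequality and (11) therefore show that $k^{(m+1)}(x,\cdot)/f_X$ is bounded in $L^{1+\eta}(f_X)$, uniformly in $x$.

Let $N=2p+2q+1$. By Hölder's inequality, $K^{m+1}$ maps $L^N$ boundedly into $L^\infty$. By self-adjointness, it maps $L^1$ into $L^{N/(N-1)}$. By the Riesz–Thorin theorem, it maps $L^a$ into $L^{a'}$ whenever $1\le a\le N$ and $1/a'=1/a-1/N$. Hence $K^{(m+1)N}$ maps $L^1$ into $L^\infty$. This gives the first claim for almost every $x$, and one more iteration gives it for every $x$.

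For large $l$, the density of $W_l$ given $X_0$ is therefore at most $cf_W$. The second moment of (2) is then at most
$$c\iint f(x\mid w)^2f_W(w)\,dx\,dw\le c\,|\mathsf W|\sup f<\infty.\qquad∎$$

## E Proof of Proposition 5

Write $f\propto e^{-V}$ with $V\ge0$, and suppose that $P$ satisfies (1). For a positive concave $h$ on $\{(z,t):V(z)<t\}$, let $T_ih(z,t)$ be the supremum of $h(z',t)$ over all $z'$ that satisfy $V(z')<t$ and agree with $z$ outside block $i$. Write $\bar h(z)=h(z,V(z)+1)$.

The seeds are now $t-V(z)$ and the distance $r(z,t)$ from $z$ to $\{V\ge t\}$. Let $J=\max\{V+1,1/\bar r\}$. The argument of Step 1 in Appendix A, with $mb$ draws in place of $2m$, shows that at each $z$ one of the seeds satisfies
$$\overline{(T_1\cdots T_b)^mh}\,(z)\ge c\,J(z)\,\bar h(z). \tag{12}$$

Let $\mathcal H$ be the finite family obtained by applying at most $mb$ of the $T_i$ to a seed, and let $\eta\in(0,1)$. Call $z$ *$i$-good* if both of the following hold:

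- $V(z)$ is within $\log(1/\eta)$ of its infimum over block $i$.
- $\overline{T_ih}(z)\le\bar h(z)/\eta$ for all $h\in\mathcal H$.

Let $Z\sim f$, and condition on the blocks other than $i$. By Lemma 7(b), the first requirement fails with probability at most $c\eta^{1/2}$. Put $S=V(Z)+\mathcal E$. If the second requirement fails for $h$, and the independent event $\{1\le\mathcal E\le2\}$ occurs, then Lemma 7(c) gives $h(Z,S)\le2\eta\,T_ih(Z,S)$. By Lemma 7(a), the second requirement therefore fails with probability at most $c\eta$.

Let $M_i$ be multiplication by the indicator of the $i$-good set. We have shown that $\|(I-M_i)P_i\|\le c\eta^{1/4}$. Since $P_i$ is self-adjoint, the operator $P_\eta=\prod_{i=1}^bM_iP_iM_i$ satisfies $\|P-P_\eta\|\le c\eta^{1/4}$.

The kernel of $P_\eta$ is that of $P$, restricted to sweeps $z_0,\dots,z_b$ in which $z_{i-1}$ and $z_i$ are both $i$-good for each $i$. Along such a sweep, $|V(z_i)-V(z_{i-1})|\le\log(1/\eta)$. For $h\in\mathcal H$, Lemma 7(c) then gives
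$$\bar h(z_i)\le T_ih\big(z_{i-1},V(z_{i-1})+1+\log\tfrac1\eta\big)\le\big(1+\log\tfrac1\eta\big)\overline{T_ih}(z_{i-1})\le\eta^{-2}\bar h(z_{i-1}).$$
The same holds with $z_i$ and $z_{i-1}$ exchanged. So each $\bar h$ varies by a factor of at most $\eta^{-2b}$ along the sweep. Whenever $h$ and $T_ih$ both belong to $\mathcal H$, it follows that $\overline{T_ih}\le\eta^{-4b-1}\bar h$ at *every* point of the sweep. By (12), $J\le c\eta^{-N}$ at every such point, where $N=(4b+1)mb$.

Consequently, $|z_0|\le c\eta^{-N}$, and $V<V(z_i)+1$ on a ball of radius $c\eta^N$ around each $z_i$. The latter fact bounds the product of the $b$ conditional densities by $c\eta^{-Nn}$. Since also $f(z_0)/f(z_b)\le\eta^{-b}$, the density $p_\eta$ of $P_\eta$ satisfies
$$\|P_\eta\|_{\rm HS}^2=\iint p_\eta(z,z')^2\,\frac{f(z)}{f(z')}\,dz'\,dz\le c\,\eta^{-2Nn-b}.$$
The $j$th singular value of $P$ is at most $\|P-P_\eta\|+j^{-1/2}\|P_\eta\|_{\rm HS}$. Taking $\eta$ to be a small power of $1/j$ completes the proof. ∎

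## F Proof of Proposition 6

For $w\in[0,\infty)^n$, $I\subset[n]=\{1,\dots,n\}$ and $R>0$, put
$$Z(w)=\int e^{-\sum_iw_i(a_i^T\beta)^2/2}\mu(d\beta),\qquad C_{I,R}=\{\beta:|a_i^T\beta|\le R\text{ for all }i\in I\}.$$
Posterior propriety makes $Z$ finite on $(0,\infty)^n$, and $Z(w)$ is the normalizing constant of the law of $\beta$ given $w$.

Given $\beta$, the components $W_i$ of the latent vector are independent, with densities proportional to $e^{-w(a_i^T\beta)^2/2}g(w)$. The tilt is decreasing in $w$, so each $W_i$ is stochastically smaller than a draw from $g$. We use two facts from Polson, Scott and Windle (2013):
$$\int e^{-wt^2/2}g(w)\,dw=\frac1{\cosh(t/2)},\qquad E[W_i\mid\beta]=\frac{\tanh(a_i^T\beta/2)}{2a_i^T\beta}.$$
Analytic continuation of the first gives $\int e^{w/2}g(w)\,dw=1/\cos(1/2)$.

Suppose that $\mu$ is finite. Then $Z\le\mu(\mathbb R^p)$, and, as in Choi and Hobert (2013),
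$$K(\beta,d\beta')\ge\frac{\mu(d\beta')}{\mu(\mathbb R^p)\prod_i\cosh(a_i^T\beta'/2)}.$$
So (1) holds with $m=1$. Moreover, $Z(w)\ge\mu(C_{[n],1})e^{-\sum_iw_i/2}$, and hence
$$s_1\le\int E\big[1/Z(W)\mid\beta\big]\,\mu(d\beta)\le\frac{\mu(\mathbb R^p)}{\mu(C_{[n],1})\cos^n(1/2)}<\infty.$$

Suppose now that $\mu$ is infinite. Call $I$ *confining* if $\mu(C_{I,R})<\infty$ for all $R$. The empty set is not confining, while posterior propriety shows that $[n]$ is. Say that a sequence of random vectors $\beta_N$ *escapes* if $\Pr(\beta_N\in C_{I,R})\to0$ for every confining $I$ and every $R$. If $a_i^Tu\ne0$ for all $i$, then $\beta_N=Nu$ escapes.

We show that one iteration preserves this property. Let $W^{(N)}$ be drawn given an escaping $\beta_N$. The formula for the mean shows that the $W^{(N)}$ are tight in $[0,\infty)^n$, and that $\min_{i\in I}W^{(N)}_i\to0$ in probability for every confining $I$. So every weak limit point is carried by vectors $w$ whose support $I$ is not confining. For such $w$ and a suitable $R$,
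$$Z(w)\ge e^{-R^2\sum_iw_i/2}\mu(C_{I,R})=\infty.$$
By Fatou's lemma, $Z$ is lower semicontinuous. The portmanteau theorem then gives $Z(W^{(N)})\to\infty$ in probability. For confining $I$, the next state lies in $C_{I,R}$ with probability at most $E\min\{1,\mu(C_{I,R})/Z(W^{(N)})\}$, which tends to zero.

By induction, $K^m(Nu,C_{[n],R})\to0$ as $N\to\infty$, for all $m$ and $R$. Since the sets $C_{[n],R}$ increase to $\mathbb R^p$, condition (1) cannot hold. ∎
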